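# Counting with noisy synapses: a fourth-power law for fixed point attractors of threshold-linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold-linear network can count identical input pulses by stepping through a sequence of stable fixed points. The counter of Londono Alvarez uses $2N$ neurons for $N$ states, and in simulations it tolerates synaptic noise. We ask how far the number of neurons can be reduced if this tolerance is kept. Call a set of neurons *robust* if, with probability at least $1/2$, it supports a stable fixed point after independent uniform noise of size $p$ is added to every weight.

We prove that in a network with bounded weights a robust support has $O(p^{-4})$ neurons. A counter with $N$ robust states therefore needs $N^{\Omega(p^4)}$ neurons. The fourth power is sharp for storage: for small $p$ and large $n$, the largest number of robust supports on $n$ neurons is $n^{\Theta(p^{-4})}$. For combinatorial networks whose states are cliques, as in the original model, the smallest robust counter has between $N^{\Omega(p^2)}$ and $N^{O(p^2\log(1/p))}$ neurons, for small $p$ and large $N$. The lower bounds on size come from a new bound on the eigenvalue density of an arbitrary matrix plus noise.

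## 1 Introduction

Attractor networks give a simple picture of how a circuit might keep a count. Each value of the count is a stable fixed point, and identical pulses push the activity from one fixed point to the next. Londono Alvarez [1, Section 3.1] built such a counter as a combinatorial threshold-linear network (CTLN), by chaining $N$ cliques of two neurons each; see also [2]. An attraction of this model is that it needs no fine-tuning. In simulations, it continues to count after small independent uniform noise is added to every weight.

Spending $2N$ neurons on $N$ states looks wasteful. A CTLN on $n$ neurons can have $3^{\lfloor n/3\rfloor}$ stable fixed points [3], and a discrete-time network can step through all $2^n$ of its states [4]. Could $O(\log N)$ neurons suffice for a counter that tolerates the same kind of noise? We show that they cannot, and that the answer is a power of $N$ set by the noise level $p$.

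**Desired properties of counters.** We use the noise model of [1] and require the following (see Definition 2.1):

1. The weights are bounded independently of the size of the network.
2. The states are prescribed sets of active neurons, chosen before the noise is drawn.
3. All pulses are identical and are sent to all neurons.
4. Each transition succeeds with probability at least $1/2$. As in [1], success is scored one transition at a time.

**Summary of models.** We give two constructions, both for small $p$ and large networks.

- **Theorem 3.4** gives a CTLN counter with $N^{O(p^2\log(1/p))}$ neurons. Its states are cliques, and each transition succeeds with probability at least $0.99$.
- **Theorem 4.2** gives a network with $n^{\Omega(p^{-4})}$ robust supports. Its weights are graded, and lie between the two CTLN weights. This network stores the supports but does not step through them.

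**New network theory.** Our main result limits every possible design.

- **Theorem 5.5** shows that a robust support has $O(p^{-4})$ neurons, and $O(p^{-2})$ neurons if its weights are symmetric.
- **Theorem 5.4** is the tool behind it. It bounds the eigenvalue density of $A+X$, where $X$ is the noise and $A$ is any matrix at all.

The table collects the consequences (Corollary 5.6). Here $c$ and $C$ are positive constants.

| States and weights | Most robust supports on $n$ neurons | Fewest neurons in a robust counter |
|---|---|---|
| cliques of a CTLN | from $n^{c/(p^2\log(1/p))}$ to $n^{C/p^2}$ | from $N^{cp^2}$ to $N^{Cp^2\log(1/p)}$ |
| any supports, bounded weights | from $n^{c/p^4}$ to $n^{C/p^4}$ | at least $N^{cp^4}$ |

The second row is needed even for CTLNs, because their stable supports need not be cliques [5]. The results are asymptotic, and we make no numerical claims at the noise levels simulated in [1].

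**Earlier work.** The scale $p^{-2}$ is May's stability threshold for unstructured interactions [6]. The logarithm in our counter comes from keeping all firing rates positive, an effect studied by Bizeul and Najim [7]. Antisymmetric interactions are known to be stabilizing [8, 9], and the elliptic law of [8] suggests the scale $p^{-4}$ for a random antisymmetric network. We prove that this scale is attained and that no choice of bounded weights beats it.

In the free probability limit, Zhong [10] proved the sharp bound on the eigenvalue density of a matrix plus noise. Erdős and Ji [11] proved density bounds for $k\times k$ matrices down to arbitrarily small scales. Their bounds hold in the bulk, for $A$ of norm comparable to the noise, and lose a factor $k^{o(1)}$. Our application needs $A$ much larger than the noise and cannot afford that loss. Theorem 5.4 has no hypothesis on $A$ and has the sharp leading constant.

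Section 2 fixes definitions. Sections 3 and 4 contain the two models, Section 5 contains the theory, and Section 6 lists open questions.

## 2 Review of relevant background

### 2.1 Threshold-linear networks

A threshold-linear network (TLN) with uniform input $\theta>0$ is the system
$$\dot x=-x+[Wx+\theta\mathbf 1]_+ ,\qquad x\in\mathbb R^n .$$
It is *competitive* if $W_{ii}=0$ and $W_{ij}\le0$. We call $y_i=(Wx)_i+\theta$ the *input* to neuron $i$.

The *support* of a fixed point is the set $\sigma$ of its positive coordinates. The fixed point is *stable* if $y_i<0$ for all $i\notin\sigma$ and all eigenvalues of $-I+W_\sigma$ have negative real part. It is then asymptotically stable, so its basin of attraction is open.

The CTLN of a simple directed graph has $W_{ii}=0$, $W_{ij}=-1+\varepsilon$ if $j\to i$, and $W_{ij}=-1-\delta$ otherwise. We fix $\delta>0$ and $0<\varepsilon<\delta/(1+\delta)$ throughout. A *clique* is a set of nodes with all edges present in both directions.

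We write $J$ for the all-ones matrix, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Constants $c,C>0$ may change from line to line. They may depend on $\varepsilon$, $\delta$ and the weight bound $L$ used later.

### 2.2 Robustness to noise

For $0<p\le 1$, the *noisy network* has weights
$$\widetilde W=W+pR,$$
where the $n^2$ entries of $R$ are independent and uniform on $(0,1)$. This is the weight noise of [1], with its factor $\varepsilon+\delta$ absorbed into $p$. The noise is drawn once and does not vary in time.

**Definition 2.1.** A set $\sigma$ is *$p$-robust* if, with probability at least $1/2$, it supports a stable fixed point of the noisy network.

A *pulse* changes $\theta$ from $1$ to a fixed value $\theta_1$ for a fixed time $T$. A *$p$-robust counter with $N\ge 2$ states* consists of a competitive TLN, a pulse, and distinct sets $\sigma_1,\dots,\sigma_N$. For each $t<N$, the following must hold with probability at least $1/2$: both $\sigma_t$ and $\sigma_{t+1}$ support stable fixed points of the noisy network, and the pulse carries the first into the basin of the second.

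We write $pR=\frac p2J+X$, so that the entries of $X$ are uniform on $[-p/2,p/2]$. We use two standard estimates [12, Theorems 4.4.5 and 2.2.6].

- A fixed $k\times k$ block of $X$ has norm at most $Cp\sqrt k$ with probability at least $1-2e^{-k}$.
- (Hoeffding) For real coefficients, $\ \mathbb P\big(|\sum c_{ij}X_{ij}|>t\big)\le2\exp\big(-2t^2/(p^2\sum c_{ij}^2)\big)$.

## 3 Sequences of robust cliques

### 3.1 Construction of the graph

To save neurons, the cliques must overlap. To tolerate noise, each neuron outside a clique must miss many edges from it. We get both properties from the row and column consistency check for bivariate polynomials, an idea borrowed from secret sharing [13].

**Lemma 3.1.** Let $k\ge2$ and $1\le m\le k$. For all large $N$ there is a graph with at most $N^{12/k}$ nodes, each having a *position* in $\{1,\dots,k\}$, and a sequence of cliques $(\sigma_t)_{t\in\mathbb Z}$, each having one node in every position, such that:

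1. The cliques $\sigma_1,\dots,\sigma_N$ are distinct.
2. The cliques $\sigma_t$ and $\sigma_{t+1}$ are disjoint. The edges between them are exactly those from the nodes of $\sigma_t$ in positions $>m$ to all nodes of $\sigma_{t+1}$.
3. Every node outside $\sigma_t\cup\sigma_{t+1}$ receives at most $k/2$ edges from $\sigma_t$.

*Proof.* Let $r=\lfloor k/2\rfloor$, and choose a prime $q$ with $N^{1/r^2}<q\le2N^{1/r^2}$. For large $N$ we have $q\ge k$, so the positions are distinct elements of $\mathbb F_q$.

Let $\mathcal F$ be the space of polynomials $f(u,v)$ over $\mathbb F_q$ of degree $<r$ in each variable. Let $\omega$ generate the multiplicative group of $\mathbb F_{q^{r^2}}$. The map $f\mapsto f(\omega^r,\omega)$ is a linear bijection from $\mathcal F$ onto this field. Let $\Omega:\mathcal F\to\mathcal F$ correspond to multiplication by $\omega$. Then $\Omega$ permutes the nonzero polynomials cyclically, and $\Omega f=vf$ whenever $f$ has no terms containing $v^{r-1}$.

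The label of $f$ in position $i$ is the triple of univariate polynomials
$$\operatorname{lab}_i(f)=\big(f(i,v),\ f(u,i),\ \text{the coefficient of }v^{r-1}\text{ in }f\big).$$
The nodes are all $(\ell,i,g)$, where $\ell\in\mathbb Z/3$ is a layer, $i$ is a position, and $g$ is a triple of polynomials of degree $<r$. For large $N$ their number is
$$3kq^{3r}\le3k8^rN^{3/r}\le N^{12/k}.$$

For each $\ell$ and $f$, make $\sigma(\ell,f)=\{(\ell,i,\operatorname{lab}_i(f)):1\le i\le k\}$ a clique. Add all edges from its nodes in positions $>m$ to $\sigma(\ell+1,\Omega f)$. There are no other edges. Put $\sigma_t=\sigma(t\bmod3,\Omega^t1)$.

The $k$ labels of $f$ determine $f$, and $q^{r^2}-1\ge N$. This gives (1). Statement (2) follows from the construction.

For (3), consider edges leaving $\sigma(\ell,f)$. None reaches layer $\ell+2$. So take a node $(\ell+e,j,g)$ with $e\in\{0,1\}$ and $g\ne\operatorname{lab}_j(\Omega^ef)$, and suppose that it receives an edge from position $i$ of $\sigma(\ell,f)$. Then some $f'$ satisfies
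$$\operatorname{lab}_i(f')=\operatorname{lab}_i(f),\qquad \operatorname{lab}_j(\Omega^ef')=g.$$
The difference $\phi=f'-f$ has $\operatorname{lab}_i(\phi)=0$. Hence $\Omega^e\phi=v^e\phi$, which vanishes identically on the lines $u=i$ and $v=i$. All three polynomials in
$$\operatorname{lab}_j(\Omega^e\phi)=g-\operatorname{lab}_j(\Omega^ef)$$
therefore vanish at $i$. This triple is nonzero and does not depend on $i$, so fewer than $r$ positions $i$ are possible. $\square$

### 3.2 Robustness of the fixed points

For the rest of this section, set
$$\gamma=\varepsilon+\delta,\qquad \kappa=1-\varepsilon-\tfrac p2,\qquad h=\tfrac\varepsilon8,\qquad S_0=\tfrac3{1-\varepsilon},\qquad \alpha=\frac{h}{40S_0(1+\gamma)},$$
$$k=\Big\lfloor\frac{\varepsilon^2}{100\,p^2\log(1/p)}\Big\rfloor,\qquad m=\lceil\alpha k\rceil .$$
We use the CTLN of the graph in Lemma 3.1, with $p$ small. The symbol $o(1)$ denotes a quantity bounded by a function of $p$ that tends to $0$ as $p\to0$. The bound is uniform in $N$, in the neuron, and in time.

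By Lemma 3.1(2,3), every node outside $\sigma_t$ misses at least $m$ edges from $\sigma_t$. For $x\ge0$ with total activity $S=\sum_jx_j$, the inputs in the noisy network are
$$y_i=\theta-\kappa S+(1-\varepsilon)x_i-\gamma\sum_{j\ne i,\ j\not\to i}x_j+(Xx)_i,\qquad |(Xx)_i|\le \tfrac p2S. \tag{1}$$

Fix $\sigma=\sigma_t$ and $\tau=\sigma_{t+1}$. For $x$ supported on $\sigma\cup\tau$, let $Px$ be obtained by subtracting from each coordinate the mean over its clique. Call $x$ *flat* if $\|Px\|=o(1)/\sqrt k$.

**Lemma 3.2.** The following event has probability $1-o(1)$. We have $\|X_{\sigma\cup\tau}\|=o(1)$, and for $\theta=1$ the cliques $\sigma,\tau$ support stable fixed points $x^\sigma,x^\tau$. Each is flat, has total activity $1/\kappa+o(1)$, and has all its nonzero coordinates at least $1/(2k)$.

*Proof.* The norm bound holds with probability $1-o(1)$ because $p\sqrt k=o(1)$ and $k\to\infty$. We treat $\sigma$, as $\tau$ is the same. The matrix
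$$-I+\widetilde W_\sigma=-\varepsilon I-\kappa J+X_\sigma$$
has negative definite symmetric part, so its eigenvalues have negative real part. The fixed point equation on $\sigma$ is solved by
$$x^\sigma=\frac{w}{\varepsilon+\kappa\sum_jw_j},\qquad w=(I-X_\sigma/\varepsilon)^{-1}\mathbf 1 .$$
Since $\|w-\mathbf 1\|=o(1)\sqrt k$, this vector is flat and has the stated total.

Define $w^{(i)}$ like $w$, but with row $X_i$ of $X_\sigma$ replaced by zero. Then $w^{(i)}$ is independent of $X_i$, we have $w_i^{(i)}=1$, and
$$w-w^{(i)}=\varepsilon^{-1}(X_i\cdot w^{(i)})\,(I-X_\sigma/\varepsilon)^{-1}e_i .$$
When $\|X_\sigma\|\le\varepsilon/2$, we get $\|w^{(i)}\|\le2\sqrt k$ and $|w_i-1|\le2|X_i\cdot w^{(i)}|/\varepsilon$. Condition on the other rows and apply Hoeffding's inequality:
$$\mathbb P\big(\|X_\sigma\|\le\varepsilon/2,\ w_i<\tfrac12\big)\le2\exp\big(-\varepsilon^2/(32p^2k)\big)\le2p^3 .$$
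As $k\le p^{-2}$, with probability $1-o(1)$ all $w_i\ge1/2$, and then all $x_i^\sigma\ge1/(2k)$. By (1), every input outside $\sigma$ is at most $-\gamma\alpha/2+o(1)<0$. $\square$

### 3.3 Transitions

We now work on the event of Lemma 3.2. For $x\ge0$ supported on $\sigma\cup\tau$, put
$$a=\sum_{i\in\sigma}x_i,\qquad b=\sum_{i\in\tau}x_i,\qquad d=\theta-\kappa S,\qquad B=d-\gamma\alpha a .$$
If $x$ is flat and $S$ is bounded, then each $x_i$ is $o(1)$. Moreover, any $j$ nodes of $\sigma$ have total activity $ja/k+o(1)$, and likewise for $\tau$. So (1) gives
$$\begin{aligned}y_i&=d-\gamma b+o(1)&&(i\in\sigma),\\ y_i&=B+o(1)&&(i\in\tau),\\ y_i&\le d-\gamma a/2-\gamma\alpha b+o(1)&&(i\notin\sigma\cup\tau).\end{aligned}\tag{2}$$

**Lemma 3.3 (capture).** Hold $\theta\in\{1,1+h\}$ constant. Suppose that $x(0)\ge0$ is supported on $\sigma\cup\tau$, is flat, and satisfies $1/2\le S\le S_0$ and $B\le ha+o(1)$. Then these properties hold at all later times. If in addition $b>2\alpha a$ at some time, then $x(t)\to\theta x^\tau$.

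*Proof.* We first follow the subnetwork on $\sigma\cup\tau$.

*Step 1: flatness persists.* Within either clique,
$$\dot x_i=F(x_i,(Xx)_i),\qquad F(\xi,e)=-\xi+[g+(1-\varepsilon)\xi+e]_+,$$
where $g$ depends on time but not on $i$. The function $F$ has slope at most $-\varepsilon$ in $\xi$ and is $1$-Lipschitz in $e$. Comparing with $F(\bar x,0)$, where $\bar x$ is the clique mean, gives
$$\tfrac12\tfrac{d}{dt}\|Px\|^2\le-\varepsilon\|Px\|^2+\|X_{\sigma\cup\tau}\|\,\|Px\|\big(\|Px\|+S/\sqrt k\big).$$
Thus $x$ stays flat, and (2) holds, as long as $S\le2S_0$. At $S=S_0$ all inputs are negative, so $\dot S<0$. At $S=1/2$ we have $B\ge1/4$, so $\dot S>0$. Hence $S$ stays in $[1/2,S_0]$.

*Step 2: the other neurons stay off.* By (2),
$$\dot B=-(\kappa+\gamma\alpha)\dot a-\kappa\dot b\le C-\kappa k\,(B-o(1)).$$
Since $a(t)\ge a(0)e^{-t}$, it follows that
$$B(t)\le h\,a(0)e^{-\kappa kt}+o(1)\le h\,a(t)+o(1).\tag{3}$$
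We have $h\le\gamma/8$ and $\alpha\le1/8$. So every input outside $\sigma\cup\tau$ is at most
$$(h+\gamma\alpha-\gamma/2)a-\gamma\alpha b+o(1)\le-\gamma\alpha S+o(1)<0 .$$
Our solution, extended by zeros, is therefore the solution of the full network.

*Step 3: $\sigma$ shuts off.* While $b>2\alpha a$, we have $b-\alpha a\ge b/2\ge\alpha/4$. By (2), each input in $\tau$ then exceeds each input in $\sigma$ by at least $\gamma\alpha/4-o(1)$. Hence
$$\tfrac d{dt}(b-2\alpha a)\ge-(b-2\alpha a),$$
and the inequality $b>2\alpha a$ persists. By the first bound in (3), the inputs in $\sigma$ are eventually negative forever. So $a\to0$.

*Step 4: convergence on $\tau$.* Put $x^*=\theta x^\tau$, $z=(x-x^*)|_\tau$ and $Z=\sum_i z_i$. For $i\in\tau$,
$$y_i=x_i^*+(1-\varepsilon)z_i-\kappa Z+e_i,\qquad \|e\|\le o(1)\|z\|+C\sqrt k\,a .$$
Eventually $d\le o(1)$, by (3). Eventually also $d\ge-o(1)$, because for smaller $d$ all inputs are negative and $\dot d=\kappa S\ge\kappa/2$. Thus $Z=o(1)$ at large times. By flatness, $\sum_i(|z_i|+|e_i|)=o(1)$ as well.

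If $\kappa Z\ge1/(2k)$ at such a time, then $[y_i]_+\le x_i^*-1/(2k)+|z_i|+|e_i|$. Summing gives $\dot Z\le-1/2+o(1)$. So eventually $\kappa Z\le1/(2k)$ forever. From then on, $z_i>0$ implies $[-y_i]_+\le|e_i|$. Since $\dot z_i=-\varepsilon z_i-\kappa Z+e_i+[-y_i]_+$, we obtain
$$\tfrac12\tfrac d{dt}\|z\|^2\le-\varepsilon\|z\|^2+2\|z\|\|e\|\le-\tfrac\varepsilon2\|z\|^2+C\sqrt k\,a\,\|z\| .$$
As $a\to0$, this forces $z\to0$. $\square$

**Theorem 3.4 (compressed counter).** For all sufficiently small $p$ and all $N\ge N_0(p)$, there is a $p$-robust CTLN counter with $N$ states and at most $N^{Cp^2\log(1/p)}$ neurons. Its states are cliques, its pulse height is $\theta_1=1+\varepsilon/8$, and each transition succeeds with probability at least $0.99$.

*Proof.* The size bound is Lemma 3.1. On the event of Lemma 3.2, start at $x^\sigma$ with $\theta=1+h$. Then $d(0)=h+o(1)$ and $a(0)\ge1$, so Lemma 3.3 applies.

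By (2), $\dot d\ge-2k[d+o(1)]_+$. Since $e^{-2}>1/8$, we get $d\ge h/8$ up to time $1/k$. On this interval $B\ge h/8-\gamma\alpha S_0\ge h/10$. Consequently
$$b(1/k)\ge h/10-o(1)>2\alpha S_0 .$$
By Lemma 3.3, the solution tends to $(1+h)x^\tau$ if the pulse is left on.

For $\theta=1$, the point $(1+h)x^\tau$ has $a=0$ and $B=-h+o(1)$. Lemma 3.3 shows that it lies in the basin of $x^\tau$. This basin is open, so every sufficiently long pulse produces the transition.

Thus, for each transition, the lower limit of the success probability as $T\to\infty$ is $1-o(1)$. There are finitely many transitions, so one large $T$ serves for all of them. $\square$

## 4 Robust attractors beyond cliques

All but one of the eigenvalues of a clique equal $-\varepsilon$. Noise spreads them over a disk of radius of order $p\sqrt k$. Can we do better by first spreading them along a vertical line?

We need a version of the moment method for the spectral radius [14] that is governed by the Frobenius norm. In the next lemma $X$ is $k\times k$.

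**Lemma 4.1.** Fix $C_0\ge1$, let $k$ be large, and put $s=C_0\sqrt k$ and $m=\lceil\log^2k\rceil$. Let $D$ be a complex circulant matrix whose eigenvalues satisfy
$$|d_j|\le1,\qquad\sum_j|d_j|^2\le s,\qquad\sum_j|d_j|\le s\log k .$$
Then $\mathbb E\|(XD)^m\|_F^2\le2k^3(p^2s)^m$.

*Proof.* Expand $\operatorname{tr}[(XD)^m(D^*X^T)^m]$. This is a cyclic word with $2m$ *letters* $X$ or $X^T$, each carrying a row index and a column index of $X$. Consecutive letters are joined by *links*. Two links are special: $DD^*$ in the middle and $I$ at the end. Every other link is $D$ or $D^*$, and joins a row index to a column index.

By the moment–cumulant formula, the expectation is a sum over partitions $\pi$ of the letters into blocks of even size. Letters in a block share both indices, and a block of size $l$ is weighted by the $l$-th cumulant of an entry. This cumulant is $p^2/12$ for $l=2$, and is at most $l!\,p^l$ in absolute value in general. If $e$ letters lie in blocks of size at least $4$, the total weight is at most $p^{2m}(2m)^e$.

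Form a multigraph with a row vertex and a column vertex for each block, and with the links as edges. The degree of a vertex is the size of its block. The sum over indices factors over the components.

*Components with a vertex of degree at least $4$.* There are at most $e/2$ such vertices. Summing out the vertices of degree $2$ leaves $e$ paths between them, each a product of circulant matrices. An entry of a circulant is bounded by the mean modulus of its eigenvalues. So each path has entries at most $C_0\log k/\sqrt k$, unless it is the single link $I$. Together these components contribute at most $k(C_0\log k)^e$.

*Cycle components.* Each contributes a trace. At most two contain a special link, and these contribute at most $k$ each. Call the others *ordinary*. They have even length, so each contributes at most $s$ by Cauchy–Schwarz. Suppose there are $f$ ordinary cycles, of which $f_2$ have length $2$. Counting links gives $2f_2+4(f-f_2)\le2m$. With $u=2m-2f_2$, this says $f\le m-u/4$.

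*Counting partitions.* Call letter $i$ *forced* if the link between letters $i-1$ and $i$ lies on an ordinary $2$-cycle. Both letters then belong to pairs. The other link of that cycle joins their partners, so the partner of $i-1$ determines the partner of $i$.

Exactly $u$ letters are unforced. They include the first letter and all letters in large blocks, so $e\le u$. We can recover $\pi$ from a list of the unforced letters together with the cyclically next member of each one's block. Hence at most $(2m)^{2u}$ partitions have a given $u$.

Combining these bounds,
$$\mathbb E\|(XD)^m\|_F^2\le k^3(p^2s)^m\sum_{u\ge0}\Big(\frac{(2m)^3C_0\log k}{s^{1/4}}\Big)^u\le2k^3(p^2s)^m .\qquad\square$$

**Theorem 4.2 (storage at the fourth power).** For all sufficiently small $p$ and all $n\ge n_0(p)$, there is a competitive TLN on $n$ neurons, with off-diagonal weights in $[-1-\delta,-1+\varepsilon]$, that has at least $n^{c/p^4}$ $p$-robust supports.

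*Proof.* Let $k$ be the largest odd integer at most $c_0p^{-4}$, where $c_0$ is a small constant.

*The network.* The Rudin–Shapiro signs $\rho_j=\pm1$ satisfy $|\sum_{j=1}^l\rho_je^{\mathrm ij\phi}|\le5\sqrt l$ for all $l$ and all real $\phi$ [15]. Define the antisymmetric circulant matrix
$$K_{ab}=\frac1{8k^{3/2}}\sum_{j=1}^{(k-1)/2}\rho_j\,(k+j)\sin\frac{2\pi j(a-b)}k .$$
Summation by parts bounds the sum by $2k\cdot5\sqrt{k/2}$, so $|K_{ab}|\le1$. We have $K\mathbf 1=0$, and the other eigenvalues of $K$ are $\pm\mathrm i(k+j)/(16\sqrt k)$.

Take the graph of Lemma 3.1 with $m=k$ and $N=\lfloor n^{k/12}\rfloor$, and add isolated nodes to reach $n$ nodes. Give an edge from position $b$ to position $a$ the weight $-1+\frac\varepsilon2+\frac\varepsilon2K_{ab}$. Give non-edges the weight $-1-\delta$. We show that each $\sigma=\sigma_t$ is $p$-robust.

With $\kappa'=1-\frac\varepsilon2-\frac p2$, we have $-I+\widetilde W_\sigma=A+X_\sigma$, where
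$$A=-\tfrac\varepsilon2I-\kappa'J+\tfrac\varepsilon2K .$$
The eigenvalues of the circulant $A$ are $-\frac\varepsilon2-\kappa'k$ and $-\frac\varepsilon2\pm\mathrm i\varepsilon(k+j)/(32\sqrt k)$. In particular $\|A^{-1}\|\le C/\sqrt k$, and each unit interval contains $O(\sqrt k)$ of their imaginary parts.

*Eigenvalues.* Put $D(z)=(z-A)^{-1}$. For $\operatorname{Re}z\ge-\varepsilon/4$, the matrix $\frac\varepsilon4D(z)$ satisfies Lemma 4.1, with $C_0$ depending only on $\varepsilon$. Now let $m=\lceil\log^2k\rceil$ and $g(z)=\|(X_\sigma D(z))^m\|_F^2$. For small $c_0$, the lemma gives $\mathbb E g(z)\le2k^32^{-m}$.

Suppose that $A+X_\sigma$ has an eigenvalue $z_0$ with $\operatorname{Re}z_0\ge0$. Its entries have modulus at most $1$, so $|z_0|\le k$. Also $X_\sigma D(z_0)$ has eigenvalue $1$, so $g(z_0)\ge1$. Since $g$ is subharmonic for $\operatorname{Re}z>-\varepsilon/2$, its integral over
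$$\{z:\operatorname{Re}z\ge-\varepsilon/4,\ |z|\le k+1\}$$
is then at least $\pi\varepsilon^2/16$. By Markov's inequality, this has probability at most $Ck^52^{-m}$, which tends to $0$.

*The fixed point.* The solution of the fixed point equation on $\sigma$ is
$$x=\frac{\theta w}{\varepsilon/2+\kappa'k},\qquad w=(I+A^{-1}X_\sigma)^{-1}\mathbf 1 .$$
With probability tending to $1$, we have $\|A^{-1}X_\sigma\|\le Cp$. For small $c_0$, the Neumann series then gives
$$\|w-\mathbf 1+A^{-1}X_\sigma\mathbf 1\|\le Cp^2\sqrt k\le\varepsilon/8 .$$
Each coordinate of $A^{-1}X_\sigma\mathbf 1$ is a linear form in $X$ whose squared coefficients sum to at most $C$. By Hoeffding's inequality, all coordinates have modulus at most $\varepsilon/8$, except with probability $2ke^{-c/p^2}$. In that case all $w_i\ge1-\varepsilon/4$.

Finally, a neuron outside $\sigma$ misses at least half of the edges from $\sigma$. As $\delta>\varepsilon$, its noisy weights from $\sigma$ average at most $-1+p$, and they are all negative. Its input is therefore at most
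$$\theta\Big(1-\frac{(1-\varepsilon/4)(1-p)k}{\varepsilon/2+\kappa'k}\Big)<0 .$$
So $\sigma$ supports a stable fixed point with probability tending to $1$ as $p\to0$. $\square$

## 5 New theoretical results

Could a cleverer network, perhaps a highly non-normal one, beat Theorem 4.2? Stability and bounded weights confine half of the $k$ eigenvalues to a region of area $O(\sqrt k)$. We will show that noise makes each eigenvalue occupy an area of order at least $p^2$. Comparing the two areas gives $k=O(p^{-4})$.

### 5.1 Technical background

In Sections 5.1 and 5.2, $X$ is $k\times k$ with $k\ge2$, the variance of an entry is $\nu=p^2/12$, and all constants are absolute. We use two published inequalities.

- **Carbery–Wright** [16]. Let $f$ be a nonzero real polynomial of degree at most $2$, evaluated at a uniform random point of a cube of any dimension. Then $\mathbb Ef^4\le C(\mathbb Ef^2)^2$, and $\mathbb P(|f|\le t\,\mathbb E|f|)\le C\sqrt t$ for all $t>0$.
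- **Brascamp–Lieb** [17]. For a probability density proportional to $e^{-U}$ on an interval, with $U''>0$, every smooth square-integrable $f$ satisfies $\operatorname{Var}f\le\mathbb E(|f'|^2/U'')$.

The next identity comes from the familiar orthogonality of the terms of a random determinant; see for example [18].

**Lemma 5.1.** Let $B$ be a complex $k\times k$ matrix. Let $g(T)$ be the Gram determinant of its rows outside $T$, with the empty determinant equal to $1$. Let $X^S$ be $X$ with the rows outside $S$ set to zero. Then
$$Z(B,S):=\mathbb E|\det(B+X^S)|^2=\sum_{T\subseteq S}|T|!\,\nu^{|T|}g(T).$$

*Proof.* The determinant has one monomial for each injection of a row set $T\subseteq S$ into the columns. Its coefficient is, up to sign, the complementary minor of $B$. Distinct monomials are orthogonal, and each has second moment $\nu^{|T|}$. There are $|T|!$ injections onto each column set of size $|T|$. Now sum over column sets using the Cauchy–Binet formula. $\square$

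### 5.2 Noise spreads eigenvalues apart

We first show that a noisy determinant is rarely far from its root mean square. As in the circular law literature [19], we reveal one row at a time. The new point is to choose the next row adaptively, so that the relative variances form a harmonic series.

**Lemma 5.2.** For every complex $B$, the ratio $Y=|\det(B+X)|^2/\mathbb E|\det(B+X)|^2$ satisfies
$$\mathbb E\exp\big(|\log Y|/8\big)\le k^C .$$

*Proof.* We prove by induction on $|S|$ that, whenever $Z=Z(B,S)>0$,
$$\mathbb E\big(|\det(B+X^S)|^2/Z\big)^{-1/8}\le\prod_{j=1}^{|S|}(1+C/j).\tag{4}$$
The case $S=\emptyset$ is trivial. Otherwise, for $i\in S$ put
$$a_i=\sum_{i\in T\subseteq S}(|T|-1)!\,\nu^{|T|}g(T).$$
Then $\sum_{i\in S}a_i\le Z$, so we can choose $i$ with $a_i\le Z/|S|$.

Let $b_j$ denote the rows of $B$ and let $\xi$ be row $i$ of $X$, all viewed as vectors. Let $B'$ be $B$ with $b_i$ replaced by $b_i+\xi$. By Lemma 5.1 and the base-times-height formula,
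$$Z(B',S\setminus i)=\sum_{T\subseteq S\setminus i}|T|!\,\nu^{|T|}g(T\cup i)\operatorname{dist}^2\big(b_i+\xi,\ \operatorname{span}\{b_j:j\notin T\cup i\}\big).$$
Each squared distance is the quadratic form of an orthogonal projection. So the sum equals $(b_i+\xi)^*Q(b_i+\xi)$, where $Q$ is positive semidefinite and $\nu\|Q\|\le a_i$.

The mean of this form is $Z=b_i^*Qb_i+\nu\operatorname{tr}Q$. Its linear and quadratic parts in $\xi$ are uncorrelated, and $\operatorname{Var}(\xi_j^2)\le2\nu^2$. Its variance is therefore at most
$$4\nu\|Qb_i\|^2+2\nu^2\operatorname{tr}Q^2\le4\nu\|Q\|Z\le4Z^2/|S| .$$

Thus $H=Z(B',S\setminus i)/Z$ is a nonnegative quadratic polynomial in $\xi$, with mean $1$ and variance at most $4/|S|$. By Carbery–Wright, $H>0$ almost surely and
$$\mathbb EH^{-1/4}\le C,\qquad\mathbb P(H<\tfrac12)\le16\,\mathbb E(H-1)^4\le C/|S|^2 .$$
Taylor's theorem on $[\frac12,\infty)$ gives
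$$H^{-1/8}\le1-\tfrac18(H-1)+C(H-1)^2+H^{-1/8}\mathbf 1_{\{H<1/2\}} .$$
Taking expectations, and applying Cauchy–Schwarz to the last term, yields $\mathbb EH^{-1/8}\le1+C/|S|$. Now condition on $\xi$ and apply the induction hypothesis to $(B',S\setminus i)$. This proves (4).

When $S$ contains all rows, $Z\ge k!\,\nu^k>0$, and (4) gives $\mathbb EY^{-1/8}\le k^C$. Since $\mathbb EY^{1/8}\le1$, the lemma follows. $\square$

The next lemma is an exact finite-dimensional analogue of Zhong's density bound [10], and it uses the same kind of trace inequalities. We write $\Delta=4\partial_z\partial_{\bar z}$ for the Laplacian.

**Lemma 5.3.** For every complex $A$, the function $V(z)=\log\mathbb E|\det(A-z+X)|^2$ is smooth and satisfies $\Delta V\le4/\nu$.

*Proof.* The expectation is a positive polynomial in $z$ and $\bar z$, so $V$ is smooth. By continuity, we may assume that $B=A-z$ is invertible.

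Put $\Phi(z,u)=\log\det(BB^*+u)$. Since $\det(BB^*+u)=\sum_Tu^{|T|}g(T)$, Lemma 5.1 gives
$$e^{V(z)}=\frac1\nu\int_0^\infty e^{\Phi(z,u)-u/\nu}\,du .$$
Let $\langle\cdot\rangle$ denote the average over $u$ with density proportional to this integrand. Differentiating twice,
$$V_{z\bar z}=\langle\Phi_{z\bar z}\rangle+\langle|\Phi_z|^2\rangle-|\langle\Phi_z\rangle|^2 .\tag{5}$$

Write $G=(BB^*+u)^{-1}$ and $G'=(B^*B+u)^{-1}$. Using $B^*GB=I-uG'$, we find
$$\Phi_u=\operatorname{tr}G,\qquad\Phi_{uu}=-\operatorname{tr}G^2,\qquad\Phi_{z\bar z}=u\operatorname{tr}GG',\qquad\Phi_{zu}=\operatorname{tr}GB^*G .$$
The matrices $G$ and $G'$ have the same eigenvalues, and $\|B^*G\|_F^2=\operatorname{tr}G-u\operatorname{tr}G^2$. By Cauchy–Schwarz,
$$\Phi_{z\bar z}\le u\operatorname{tr}G^2,\qquad\frac{|\Phi_{zu}|^2}{-\Phi_{uu}}\le\operatorname{tr}G-u\operatorname{tr}G^2 .$$
Apply Brascamp–Lieb to the real and imaginary parts of $\Phi_z$ in (5). This gives $V_{z\bar z}\le\langle\operatorname{tr}G\rangle=\langle\Phi_u\rangle$. Finally,
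$$\int_0^\infty(\Phi_u-1/\nu)\,e^{\Phi-u/\nu}\,du=-e^{\Phi(z,0)}<0,$$
so $\langle\Phi_u\rangle\le1/\nu$. $\square$

**Theorem 5.4 (eigenvalue density).** Let $A$ be any complex $k\times k$ matrix, and let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $A+X$. Let $\varphi\ge0$ be a smooth compactly supported function on $\mathbb C$, and let $t>0$. With probability at least $1-k^Ce^{-t/8}$,
$$\sum_j\varphi(\lambda_j)\le\frac1{\pi\nu}\int\varphi+\frac t{4\pi}\int|\Delta\varphi| .$$

The constant $1/(\pi\nu)$ is the density in the circular law, so it cannot be lowered.

*Proof.* We may assume $\varphi\not\equiv0$. Let $Y(z)$ be the ratio in Lemma 5.2 for $B=A-z$. Green's formula gives
$$\sum_j\varphi(\lambda_j)=\frac1{4\pi}\int\Delta\varphi\,\log|\det(A-z+X)|^2=\frac1{4\pi}\int\varphi\,\Delta V+\frac1{4\pi}\int\Delta\varphi\,\log Y .$$
Lemma 5.3 bounds the first term on the right. For the second, let $\mu$ be the probability measure with density proportional to $|\Delta\varphi|$. By Jensen's inequality and Lemma 5.2,
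$$\mathbb E\exp\Big(\frac18\int|\log Y|\,d\mu\Big)\le k^C .$$
Markov's inequality completes the proof. $\square$

### 5.3 Lower bounds for counters

**Theorem 5.5 (fourth-power law).** For every $L>0$ there are $c,C>0$ such that the following holds for all $0<p\le1$. Let $W$ have zero diagonal, and let $\sigma$ be a set of $k$ neurons with $|W_{ij}-W_{ji}|\le\beta\le L$ for all $i,j\in\sigma$. If
$$k\ge C\,\frac{(\beta+p)^2}{p^4},$$
then $-I+\widetilde W_\sigma$ has an eigenvalue with positive real part with probability at least
$$1-\exp\big(-cp^2k/(\beta+p)^2\big),$$
and $\sigma$ is not $p$-robust.

*Proof.* Put $M=-I+\widetilde W_\sigma$ and
$$\Lambda=\beta+p,\qquad H=\Lambda\sqrt k,\qquad w=\frac{\pi\nu k}{64H}.$$
For large $C$ we have $4\le w\le H$.

By Schur triangularization, the eigenvalues of $M$ satisfy
$$\sum_j(\operatorname{Im}\lambda_j)^2\le\|(M-M^T)/2\|_F^2\le\Lambda^2k^2/4 .$$
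So at most $k/4$ of them have $|\operatorname{Im}\lambda_j|>H$.

Suppose that no eigenvalue has positive real part. Then $\sum_j|\operatorname{Re}\lambda_j|=-\operatorname{tr}M\le k$, so at most $k/4$ eigenvalues have $|\operatorname{Re}\lambda_j|>w$. At least $k/2$ eigenvalues therefore lie in the rectangle $[-w,w]\times[-H,H]$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\varphi(x+\mathrm iy)=\psi(x/w)\psi(y/H)$. Then
$$\frac1{\pi\nu}\int\varphi\le\frac{16wH}{\pi\nu}=\frac k4,\qquad\int|\Delta\varphi|=O(H/w)=O(\Lambda^2/p^2).$$
Apply Theorem 5.4 with $t=c_1p^2k/\Lambda^2$, where $c_1$ is a small absolute constant. It gives $\sum_j\varphi(\lambda_j)<k/2$, except with probability $k^{O(1)}e^{-t/8}$. This bounds the probability of our supposition.

The hypothesis on $k$ implies $p^2k/\Lambda^2\ge\sqrt{Ck}/(L+1)$. For large $C$, the bound is therefore at most $e^{-t/16}$, and this is less than $1/2$. $\square$

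**Corollary 5.6.** Fix $L\ge1+\delta$. Let $p$ be sufficiently small, and let $n$ and $N$ be large in terms of $p$.

1. Among competitive TLNs on $n$ neurons with weights in $[-L,0]$, the largest number of $p$-robust supports is $n^{\Theta(p^{-4})}$.
2. Every $p$-robust counter with $N$ states and weights in $[-L,0]$ has at least $N^{cp^4}$ neurons.
3. The smallest $p$-robust CTLN counter whose $N$ states are cliques has between $N^{cp^2}$ and $N^{Cp^2\log(1/p)}$ neurons.

*Proof.* There are at most $n^K$ nonempty sets of at most $K$ neurons, and the states of a robust counter are robust supports. Theorem 5.5 gives $K=Cp^{-4}$ when $\beta=L$. For cliques we have $\beta=0$, and it gives $K=Cp^{-2}$. The constructions for (1) and (3) are Theorems 4.2 and 3.4. $\square$

## 6 Open questions

Two gaps remain for counters. For clique states, the exponents in Corollary 5.6 differ by a factor $\log(1/p)$. For arbitrary states, we have shown that $p^4$ is the right exponent for storage, but not for counting. Can identical pulses step through the supports of Theorem 4.2?

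That theorem also uses graded weights. Can a CTLN in the legal parameter range, with only its two weights, have robust supports of size of order $p^{-4}$?

Our bounds concern supports chosen before the noise is drawn. How many stable fixed points can the noisy network have if we also count those that the noise creates?

Finally, the simulations in [1] find dynamic attractors to be more fragile than fixed points. Is there a law like Theorem 5.5 for the number of neurons in a robust limit cycle?
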